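# The Limit of Two-Step Empirical Bernstein Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burgess, Chapman and Scott construct an *empirical Bernstein bound* (EBB) in two steps: they bound the variance using the sample variance, and insert the result into a known-variance bound for the mean. We determine how far any such construction can be tightened. For $n$ i.i.d. samples in $[0,1]$, and any failure probabilities below $1/2$ for the two steps, the best radius, as a function of the sample variance, lies within $150/n$ horizontally and $2/n$ vertically of an explicit curve. The proof uses two new tail inequalities, for the sample mean and the sample variance, whose thresholds are optimal in the worst case to within $O(1/n)$ at every level below $1/2$. Among two-step bounds, we show that the best replacement for the constant $7/3$ of Maurer and Pontil is exactly $e-1$. At a fixed level below $1/2$ and a fixed variance in $(0,1/4)$, the method must also pay a term of order $\sqrt{\log n}/n$, whose coefficient we find.

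**Keywords:** Empirical Bernstein bound · Lower bounds · Sample variance · Bennett's inequality

## 1 Introduction

A learning algorithm that acts on a sample mean needs to know how far that mean may be from the truth. For bounded data the answer depends mostly on the variance, which is seldom known. An EBB uses the sample variance in its place.

The standard derivation has two steps, joined by a union bound. The first gives an upper confidence bound for the variance, and the second applies a tail inequality that assumes the variance is known. Maurer and Pontil ([17], M&P below) obtained their widely used inequality in this way. Burgess, Chapman and Scott ([8], BCS below) stated the construction as a general theorem, supplied stronger inputs to it, and reported a radius about a third shorter. They left open how much more the approach could deliver.

We answer that question for i.i.d. samples in $[0,1]$. This requires the best possible input for each step, so we prove three results.

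- **The mean.** For a sum of independent variables of range at most one, a Chernoff bound $e^{-I}$ can be replaced by the normal tail $1-\Phi(\sqrt{2I})$ once the threshold is moved by 2 (Theorem 4).
- **The sample variance.** For a given variance, Bernoulli samples minimise every quantile of the sample variance of order below $1/2$, up to an absolute constant divided by $n$ (Theorem 6).
- **Their combination.** One explicit curve is, up to shifts of order $1/n$, both a lower bound for every two-step radius and a two-step radius itself. Each step may have any failure probability below $1/2$ (Theorem 7).

Our lower bounds on radii concern the two-step method. They do not apply to intervals obtained by other means.

Sections 2 and 3 give related work and preliminaries. Section 4 derives the main results, and Section 5 compares them with existing bounds. Section 6 uses them to compute the cost of the union bound, and Section 7 concludes.

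## 2 Related Work

The inequalities of Bennett [5] and Hoeffding [11] have the best exponents but overstate tail probabilities. Talagrand [21] restored the missing factor, and Fan, Grama and Liu [9] gave expansions with explicit constants for deviations up to a multiple of the variance. Bentkus [6] bounded the tail by a constant multiple of an interpolated binomial tail. Austern and Mackey [3] gave finite-sample bounds whose quantiles are asymptotically normal. The closest precedent for Theorem 4 is the binomial inequality of Zubkov and Serov [23], which builds on [1] and has analogues for other special families [10]. We take from it the idea of differentiating in the parameter and counting sign changes, and apply this to arbitrary bounded summands.

Lower tails of the sample variance have been bounded by pairing observations [11, 18], by the entropy method [17], and by decomposition [8]. Martinez-Taboada and Ramdas [15] gave variance intervals that adapt to the fourth moment and match Bernstein's inequality to first order.

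EBBs go back to [2, 17], and a union bound with a variance estimate remains in use [3, 14, 16]. Betting methods [19, 22] avoid it. Shekhar and Ramdas [20] proved lower bounds for arbitrary confidence intervals, which by their nature do not isolate the cost of the two-step method.

## 3 Preliminaries

Unless stated otherwise, $X_1,\dots,X_n$ are $n\ge2$ i.i.d. samples in $[0,1]$ with mean $\mu$ and variance $\sigma^2$. Other intervals follow by rescaling. The sample mean is $\hat\mu$, and

$$\hat v=\frac1n\sum_i(X_i-\hat\mu)^2\in[0,\tfrac14],\qquad \hat\sigma^2=\frac{n}{n-1}\hat v .$$

Let $\pi(s)=(1-\sqrt{1-4s})/2$ be the Bernoulli parameter in $[0,\frac12]$ with variance $s$. We write $\mathrm{KL}$ for Kullback–Leibler divergence and $\mathrm{kl}(a,p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and

$$\Psi(u)=1-\Phi(\sqrt{2u}),\qquad z_\alpha=\Phi^{-1}(1-\alpha),\qquad \ell_\alpha=\frac{z_\alpha^2}{2n}.$$

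Thus $\Psi(n\ell_\alpha)=\alpha$ for $\alpha\le\frac12$. We set $\Psi(\infty)=0$.

We use three lemmas, proved in Appendix A.1. The first lets us trade a factor in front of $\Psi$ for a change in its argument.

**Lemma 1 (Normal Tail).** *For $u,w\ge0$,*
$$2\Psi(u)\Psi(w)\le\Psi(u+w)\le e^{-w}\Psi(u).$$

The second is a form of the Zubkov–Serov inequality, and supplies our lower bounds.

**Lemma 2 (Binomial Tails).** *If $K\sim\mathrm{Bin}(n,p)$ with $0<p<1$, and $0\le a\le p\le c\le1$, then*
$$\mathbb P(K\le\lceil na\rceil)\ge\Psi(n\,\mathrm{kl}(a,p)),\qquad \mathbb P(K\ge\lfloor nc\rfloor)\ge\Psi(n\,\mathrm{kl}(c,p)).$$

The third says that a given change of variance costs the least divergence for Bernoulli laws.

**Lemma 3 (Variance and Divergence).** *For any laws $P,Q$ on $[0,1]$,*
$$\mathrm{KL}(Q\|P)\ge\mathrm{kl}\big(\pi(\operatorname{Var}Q),\pi(\operatorname{Var}P)\big).$$

## 4 Derivation and numerical implementation

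We treat the sample mean first and the sample variance second, and then combine them.

### 4.1 Derivation

Our first inequality holds for sums that need not be identically distributed (proof in Appendix A.2).

**Theorem 4 (Shifted Chernoff Bound).** *Let $S$ be a finite sum of independent variables, each supported in an interval of length one. For $t\ge\mathbb ES$, let $I(t)=\sup_{\lambda\ge0}\{\lambda t-\log\mathbb Ee^{\lambda S}\}$. Then*
$$\mathbb P(S\ge t+2)\le\Psi(I(t)).$$

Any lower bound on $I$ can be inserted here. Bennett's gives the following.

**Corollary 5 (Sample Mean Bound).** *Let $p=\pi(\sigma^2)>0$ and $p\le c\le1$. Then*
$$\mathbb P(\hat\mu-\mu\ge c-p+2/n)\le\Psi(n\,\mathrm{kl}(c,p)).$$
*For Bernoulli$(p)$ samples, $\mathbb P(\hat\mu-\mu\ge c-p-1/n)$ is at least the right-hand side.*

*Proof.* Since $\sigma^2\le\mu(1-\mu)$, we have $\mu\ge p$, so $X-\mu\le b:=1-p$. For $\lambda\ge0$, Bennett's estimate [5] (see also [8, Appendix A.2]) is
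$$\mathbb Ee^{\lambda(X-\mu)}\le\frac{\sigma^2e^{\lambda b}+b^2e^{-\lambda\sigma^2/b}}{\sigma^2+b^2}=pe^{\lambda(1-p)}+(1-p)e^{-\lambda p}.$$
The centred sum therefore has $I(n(c-p))\ge n\,\mathrm{kl}(c,p)$, and Theorem 4 applies. The last claim follows from Lemma 2. ■

The sample variance is not a sum of independent terms, but it satisfies an inequality of the same form (proof in Appendix A.3).

**Theorem 6 (Sample Variance Bound).** *Let $p=\pi(\sigma^2)$ and $0<s<\sigma^2$. Then*
$$\mathbb P(\hat v\le s-150/n)\le\Psi\big(n\,\mathrm{kl}(\pi(s),p)\big).$$
*For Bernoulli$(p)$ samples, $\mathbb P(\hat v\le s+1/n)$ is at least the right-hand side.*

We now define the class of bounds to be optimised. A function $\rho$ on $[0,\frac14]$ is a **two-step radius with budgets $(\alpha,\beta)$** if, for each $\mu$, there are nondecreasing functions $u_\mu$ and $r_\mu$ such that $\rho\ge r_\mu\circ u_\mu$ and every law with mean $\mu$ satisfies

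$$\mathbb P\big(\sigma^2>u_\mu(\hat v)\big)\le\alpha,\qquad \mathbb P\big(\hat\mu-\mu>r_\mu(\sigma^2)\big)\le\beta. \tag{1}$$

It has **level** $\delta$ if $\alpha+\beta\le\delta$. The union bound then gives $\mathbb P(\hat\mu-\mu>\rho(\hat v))\le\delta$. Note that budgets can always be enlarged.

This class contains every output of [8, Theorem 7], where the two functions are called $z^{-(1)}$ and $h^{-(2)}$. We allow dependence on $\mu$ because BCS let both steps depend on the position of the mean within the interval, and take the worst case only at the end.

For $s\in[0,\frac14]$ put $a=\pi(s)$ and define

$$R_{\alpha,\beta}(s)=\max\Big\{c-p:\ 0\le p\le\tfrac12,\ p\le c\le1,\ \mathrm{kl}(\min(a,p),p)\le\ell_\alpha,\ \mathrm{kl}(c,p)\le\ell_\beta\Big\}. \tag{2}$$

Arguments outside $[0,\frac14]$ are moved to the nearest endpoint.

**Theorem 7 (Optimal Two-Step Radius).** *Let $n\ge2$ and $0<\alpha,\beta<\frac12$.*

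1. *Every two-step radius with budgets $(\alpha,\beta)$ satisfies, for all $s\in[0,\frac14]$,*
$$\rho(s)\ge R_{\alpha,\beta}(s-1/n)-1/n.$$
2. *The function $s\mapsto R_{\alpha,\beta}(s+150/n)+2/n$ is a two-step radius with budgets $(\alpha,\beta)$.*

*Proof.* For part 1, let $a=\pi(\max(s-1/n,0))$. The constraints in (2) are convex in $(p,c)$, and both divergence constraints are strict at $(p_0,p_0)$ for small $p_0>0$. It therefore suffices to show $\rho(s)\ge c-p-1/n$ when $p>0$ and both constraints are strict.

Take Bernoulli$(p)$ samples, with $K$ ones. If $K\le\lceil na\rceil$, then $\hat v=\frac Kn(1-\frac Kn)\le s$. By Lemma 2 this event has probability greater than $\alpha$. Hence (1) and monotonicity force $u_p(s)\ge p(1-p)$.

Similarly, $\mathbb P(\hat\mu-\mu\ge c-p-1/n)>\beta$, which forces $r_p(p(1-p))\ge c-p-1/n$. Thus $\rho(s)\ge r_p(u_p(s))\ge c-p-1/n$.

For part 2, let $a=\pi(\min(s+150/n,\frac14))$. Let $\bar p$ be the largest $p\le\frac12$ satisfying the first divergence constraint, and set
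$$u(s)=\bar p(1-\bar p),\qquad r(w)=\frac2n+\max\{c-p:\ 0\le p\le\pi(w),\ p\le c\le1,\ \mathrm{kl}(c,p)\le\ell_\beta\}.$$
These functions are nondecreasing, and $r\circ u$ is the stated radius. To check (1), we may assume $p=\pi(\sigma^2)>0$.

The event $\sigma^2>u(\hat v)$ can occur only if there is an $a_0\in(0,p)$ with $\mathrm{kl}(a_0,p)=\ell_\alpha$. It then implies $\hat v+150/n<a_0(1-a_0)$, which has probability at most $\alpha$ by Theorem 6.

Next let $c\le1$ be the largest number with $\mathrm{kl}(c,p)\le\ell_\beta$. If equality holds, Corollary 5 gives the second condition in (1). Otherwise $c=1$, and $\hat\mu-\mu\le1-p<r(\sigma^2)$ always. ■

Part 1 holds at each $s$ and for each split of the level. It therefore also limits what is gained by choosing the split separately for each observed sample variance.

### 4.2 Numerical Implementation

Equation (2) is a convex program in two variables. One bisection finds the largest admissible $p$. For each smaller $p$, a second bisection finds the largest admissible $c$. The resulting value of $c-p$ is concave in $p$, so a line search completes the calculation.

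We have not optimised the constant 150, and it makes part 2 conservative for small samples. The proof of Theorem 6 gives 7 in its place whenever the slope $\theta$ in (4) is at most $1/11$. This holds for large $n$ at any fixed level below $1/2$ and any fixed $\sigma^2\in(0,\frac14)$.

## 5 Comparison to existing bounds

We make three comparisons: for the mean, for the sample variance, and at the confidence level used by BCS.

First, Corollary 5 locates the worst-case upper $\beta$-quantile of $\hat\mu-\mu$, for given variance, to within $3/n$. This is uniform in $n$, $\sigma^2$ and $\beta<\frac12$. By contrast, a bound that loses a constant factor in probability, as in [6], loses order $n^{-1/2}$ in the quantile at fixed $\beta$ and $\sigma^2>0$.

Second, fix $\alpha<\frac12$ and $\sigma^2=p(1-p)$ with $0<p<\frac12$, and let $n\to\infty$. Each method below allows a downward deviation of the variance estimate of about $w/\sqrt n$. The first three rows follow by expanding the published exponents to second order, with $L=\log(1/\alpha)$. The BCS row takes $\mu=p$ and keeps only their sample-square term.

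| Method | $w$ | $p=\frac13,\ \alpha=0.05$ |
|---|---|---|
| Entropy method [17] | $\sigma\sqrt{2L}$ | 1.15 |
| Pairing [11] | $\sigma\sqrt{2L(1-2\sigma^2)}$ | 0.86 |
| BCS [8, Lemma 6] | at least $\sigma\sqrt{2L(1-p)(1-2p)}$ | at least 0.54 |
| [15], on Bernoulli data | $\sigma(1-2p)\sqrt{2L}$ | 0.38 |
| Theorem 6 | $\sigma(1-2p)z_\alpha$ | 0.26 |

The method of [15] uses more than the sample variance, and can do better on laws far from Bernoulli. Among tail bounds for $\hat v$ that depend only on $n$ and $\sigma^2$, the threshold in Theorem 6 cannot be improved by more than $151/n$.

Third, BCS evaluate their bounds at level $1/2$. There, even their benchmark with perfect variance information has radius asymptotic to $\sqrt{2\sigma^2\log2/n}$. Theorem 4 with $t=\mathbb ES$ shows that $2/n$ is valid at this level without any variance information. The value of estimating the variance is therefore better judged at levels below $1/2$.

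## 6 Application: The Cost of the Union Bound

We evaluate the limit in two regimes. Both results are proved in Appendix A.4.

### 6.1 The Second-Order Constant

M&P's radius is
$$\sqrt{\frac{2\hat\sigma^2\log(2/\delta)}{n}}+\frac{\kappa\log(2/\delta)}{n-1}, \tag{3}$$
with $\kappa=7/3$.

**Theorem 8 (Best Two-Step Constant).** *For all $n\ge2$ and $0<\delta<\frac12$, expression (3) with $\kappa=e-1$ is a two-step radius of level $\delta$. No smaller $\kappa$ has this property, even if the three occurrences of 2 in (3) are replaced by arbitrarily large constants.*

The lower bound uses only the all-zero sample. It therefore persists when the variance step may be any function of the whole sample.

The loss comes from the method. Markov's inequality gives
$$\mathbb P(\hat v=0,\ \hat\mu-\mu>t)\le\mathbb P(X>\mu+t)^n\le e^{-nt}.$$
An unrestricted EBB can thus spend $\delta/2$ on this event and use the radius $\log(2/\delta)/n$ at $\hat v=0$.

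### 6.2 Fixed Confidence Level

With known variance $s$, Corollary 5 gives the radius $z_\delta\sqrt{s/n}+O(1/n)$. Two-step bounds recover the first term but not the order of the remainder.

**Theorem 9 (Fixed-Level Cost).** *Fix $0<\delta<\frac12$ and $0<s<\frac14$. As $n\to\infty$, the infimum of $\rho(s)$ over two-step radii of level $\delta$ is*
$$z_\delta\sqrt{\frac sn}+\Big(\frac{z_\delta}{2}\sqrt{1-4s}+o(1)\Big)\frac{\sqrt{\log n}}{n}.$$

## 7 Conclusion

For bounded i.i.d. data and budgets below $1/2$, we have determined both inputs of the two-step construction, and its output, up to shifts of order $1/n$. The method can reduce M&P's constant to $e-1$ and no further. The best values of the shifts 2 and 150 remain open.

## A Proofs

### A.1 Small Proofs

*Proof of Lemma 1.* In polar coordinates (Craig's formula),
$$2\Psi(u)=\frac2\pi\int_0^{\pi/2}e^{-u/\sin^2x}\,dx .$$
The upper bound follows from $\sin^2x\le1$. The lower bound is Chebyshev's inequality for two increasing functions of $x$. ■

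*Proof of Lemma 2.* Zubkov and Serov [23] prove that
$$\mathbb P(K\le k)\ge\Phi\Big(\operatorname{sgn}(k-np)\sqrt{2n\,\mathrm{kl}(k/n,p)}\Big)$$
for integers $1\le k<n$. This is trivial for $k=n$, and holds for $k=0$ because $\Psi(u)\le e^{-u}$. The right side increases in real $k$, which gives the first claim. Apply it to $n-K$ for the second. ■

*Proof of Lemma 3.* Assume $P\ne Q$. Mix both laws with a small proportion of $(P+Q)/2$, and then scale both by a factor slightly below one. Neither operation increases the divergence, and $\mathrm{kl}$ is lower semicontinuous. So we may assume that $w=dP/dQ$ is bounded away from $0$ and $\infty$, that both variances are positive, and that both supports lie in $[0,1-\epsilon]$ for some $\epsilon>0$.

Put $a=\pi(\operatorname{Var}Q)$ and $p=\pi(\operatorname{Var}P)$, and let $m$ and $\mu$ be the means of $Q$ and $P$. Then $0<a<m<1-a$ and $0<p<\mu<1-p$. We split $Q$ into two parts and apply Jensen's inequality to each.

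The probability measure $\frac{(x-y)^2}{2a(1-a)}Q(dx)Q(dy)$ has both marginals equal to
$$\nu_1(dx)=\frac{(x-m)^2+a(1-a)}{2a(1-a)}\,Q(dx).$$
Jensen's inequality for $\log(w(x)w(y))$ gives
$$2\int\log w\,d\nu_1\le\log\frac{p(1-p)}{a(1-a)}.$$

The second part uses a variational form of the log-convexity of Perron eigenvalues [12]. Let $k(x,y)=1-x+y$, and define the positive functions
$$h_Q(x)=1-a-(x-m),\qquad l(x)=1-a+(x-m),\qquad h_P(x)=1-p-(x-\mu).$$
Direct expansion gives
$$\int k(x,y)h_Q(y)\,Q(dy)=(1-a)h_Q(x),\qquad \int l(x)k(x,y)\,Q(dx)=(1-a)l(y),$$
$$\int k(x,y)h_P(y)\,P(dy)=(1-p)h_P(x).$$
Hence the probability measure $\Pi\propto l(x)k(x,y)h_Q(y)Q(dx)Q(dy)$ has both marginals equal to
$$\nu_2(dx)=\frac{(1-a)^2-(x-m)^2}{(1-a)(1-2a)}\,Q(dx).$$
With $f=h_P/h_Q$, the third identity gives $\int w(y)\frac{f(y)}{f(x)}\,d\Pi=\frac{1-p}{1-a}$. The terms in $\log f$ cancel because the marginals agree, so Jensen's inequality gives
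$$\int\log w\,d\nu_2\le\log\frac{1-p}{1-a}.$$

Finally, $Q=2a\nu_1+(1-2a)\nu_2$. Therefore
$$-\mathrm{KL}(Q\|P)=\int\log w\,dQ\le a\log\frac{p(1-p)}{a(1-a)}+(1-2a)\log\frac{1-p}{1-a}=-\mathrm{kl}(a,p).\qquad■$$

### A.2 A Proof of the Shifted Chernoff Bound

Write $S=\sum_iY_i$, and translate so that $Y_i\in[0,1]$. Put $c=t+2$. We may assume $c\le\operatorname{ess\,sup}S$. Then $t$ lies strictly inside the range of $S$.

Let $M_i(u)=\mathbb Ee^{uY_i}$ and $\Lambda=\sum_i\log M_i$, and let $\mathbb P_u$ be the law tilted by $e^{uS}$. The function
$$g(u)=\Lambda(u)-ut+I(t)$$
is strictly convex, tends to infinity at both ends, and has minimum zero at some $\lambda\ge0$. Define
$$F(u)=\mathbb P_u(S\ge c),\qquad G(u)=\Phi\Big(\operatorname{sgn}(u-\lambda)\sqrt{2g(u)}\Big).$$
We must show $F(0)\le G(0)$. The derivative $G'$ is positive and continuous, and
$$\frac{F'(u)}{G'(u)}=\sqrt{2\pi}\;\Big[e^{g(u)-u}F'(u)\Big]\cdot\Big[\frac{e^u\sqrt{2g(u)}}{|g'(u)|}\Big],$$
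where the last bracket is extended continuously to $u=\lambda$. We show that both brackets are nonnegative and nondecreasing.

*The first bracket.* Let $Y_i'$ be an independent copy of $Y_i$, and let $A_i=\{S-Y_i+Y_i'<c\le S\}$. Symmetrising each covariance gives
$$F'(u)=\sum_i\operatorname{Cov}_u(Y_i,\mathbf 1_{S\ge c})=\sum_i\mathbb E_u[(Y_i-Y_i')\mathbf 1_{A_i}],$$
where $Y_i'$ is also tilted. Undoing the tilt,
$$e^{g(u)-u}F'(u)=e^{I(t)}\sum_i\frac{e^u}{M_i(u)}\;\mathbb E\Big[(Y_i-Y_i')\mathbf 1_{A_i}\,e^{u(S-c+Y_i')}\Big].$$
On $A_i$ we have $Y_i>Y_i'$ and $S-c+Y_i'\ge0$. Also, $e^u/M_i(u)$ is nondecreasing because $Y_i\le1$. So every term is nonnegative and nondecreasing.

*The second bracket.* The third central moment of a variable in $[0,1]$ is at most its variance in absolute value. Hence $|g'''|\le g''$, the self-concordance property of [4]. The function $D=2gg''-g'^2$ vanishes at $\lambda$, and $D'=2gg'''$. Since $g$ is monotone between $\lambda$ and $u$,
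$$|D(u)|\le2g(u)\Big|\int_\lambda^ug''\Big|=2g(u)|g'(u)|.$$
For $u\ne\lambda$, the logarithmic derivative of the bracket is $1-D/(2gg')\ge0$.

It follows that $F'-G'$ changes sign at most once, from negative to positive. So $F-G$ is at most the larger of its limits at $\pm\infty$. Since $F(-\infty)=G(-\infty)=0$ and $F(\infty)\le1=G(\infty)$, we obtain $F\le G$. ■

### A.3 A Proof of the Sample Variance Bound

The Bernoulli statement follows from Lemma 2, since $K\le\lceil n\pi(s)\rceil$ implies $\hat v\le s+1/n$. We prove the upper bound.

Let $P$ be the law of $X$. Put $j(s)=\mathrm{kl}(\pi(s),p)$ for $s\le\sigma^2$, and $j(s)=0$ for larger $s$. For $0<s<\sigma^2$, write $b=\sqrt{1-4s}$ and $\varepsilon=1-2p<b$. Differentiation gives
$$\theta=\theta(s):=-j'(s)=\frac{2(\operatorname{artanh}b-\operatorname{artanh}\varepsilon)}{b}>0. \tag{4}$$
This increases with $b$, so $j$ is convex. Lemma 3 then gives, for every law $Q$ on $[0,1]$,
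$$\mathrm{KL}(Q\|P)\ge j(s)+\theta\,(s-\operatorname{Var}Q). \tag{5}$$
Taking $Q=P$ shows $j(s)\le\theta(\sigma^2-s)$.

Write $J=nj(s)$ and $T=n\hat v$. For $m\in[0,1]$, let
$$T_m=\sum_i(X_i-m)^2=T+n(\hat\mu-m)^2,\qquad I_m(t)=\sup_{\lambda\ge0}\big\{-\lambda t-\log\mathbb Ee^{-\lambda(X-m)^2}\big\}.$$
Theorem 4 applied to $-T_m$ gives
$$\mathbb P(T_m\le nt-2)\le\Psi(nI_m(t))\qquad(t\le\sigma^2). \tag{6}$$

We consider three regimes. In the first, a single sum $T_m$ approximates $T$ well enough. In the second, we take a union over $m$. The third covers laws near the fair coin.

**Step 1. If $\theta\le1/11$, then $\mathbb P(T\le ns-7)\le\Psi(J)$.**

For $\lambda,m\in[0,1]$, let $Q_{\lambda,m}\propto e^{-\lambda(x-m)^2}P$. Its mean has $m$-derivative $2\lambda\operatorname{Var}Q_{\lambda,m}\le\frac12$. By contraction, there is a unique $m(\lambda)$ at which that mean equals $m$, and $m(\lambda)$ is continuous. The variance $V(\lambda)$ of $Q_{\lambda,m(\lambda)}$ is also continuous, and $V(0)=\sigma^2$.

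Choose $\lambda\in(0,1]$ with $V(\lambda)=s$ if possible. Otherwise take $\lambda=1$, in which case $V(1)>s$. Fix the resulting $m$, $Q$ and $V$, and put $H=n\,\mathrm{KL}(Q\|P)$ and $Z=n(\hat\mu-m)^2$. Then
$$\frac{dP^n}{dQ^n}=\exp\big(\lambda(T_m-nV)-H\big). \tag{7}$$
Let $\omega(u)$ be the variance of $(X-m)^2$ under $Q_{u,m}$. Since $|\omega'|\le\omega$, its values on $[0,1]$ are within a factor $e$ of each other. Moreover,
$$H=n\int_0^\lambda u\,\omega(u)\,du,\qquad \int_0^\lambda\omega(u)\,du=\mathbb E_P(X-m)^2-V\ge\sigma^2-V. \tag{8}$$

*Case $V>s$.* Here $\lambda=1$, and (8) gives $H\ge n(\sigma^2-V)/(2e)$. So
$$H+n(V-s)\ge\frac{n(\sigma^2-s)}{2e}\ge\frac{J}{2e\theta}\ge2J.$$
Hoeffding's inequality gives $Q^n(Z\ge y)\le2e^{-2y}$, and hence $\mathbb E_Qe^Z\le3$. By (7), $\mathbb P(T\le ns-7)\le3e^{-7-2J}$. This suffices, because
$$\Psi(J)\ge\varphi(\sqrt{2J}+1)\ge\frac{e^{-2J-1}}{\sqrt{2\pi}}.$$

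*Case $V=s$.* Here $H\ge J$ by (5). Put
$$\zeta=\sqrt{2H},\qquad \tau^2=n\omega(\lambda),\qquad d=\frac1{2(1+\tau)}.$$
By (8), $\zeta^2\le e\lambda^2\tau^2$, so $\zeta d\le\lambda\le1$. In the definition of $I_m$, use the parameter $\lambda+u$ with $u=2d^2$. Since $e^x\le1+x+x^2$ for $x\le1$,
$$nI_m(s-1/n)\ge H+\lambda+u-u^2\tau^2\ge H+\lambda+d^2\ge\tfrac12(\zeta+d)^2.$$
Also $\frac12(\zeta+d)^2\le H+\frac98$. Thus (6) gives
$$\mathbb P(T_m\le ns-3)\le\Psi(H)-d\,\varphi(\zeta+d)\le\Psi(H)-\frac{e^{-H}}{16(1+\tau)}. \tag{9}$$

To control the rest of the event, we claim that for any unit interval $B$ and $y\ge0$,
$$Q^n(T_m\in B,\ Z\ge y)\le\frac{24\,e^{-2y}}{1+\tau}. \tag{10}$$
We may assume $y\le n$. For each sign, let $\tilde Q$ be $Q$ tilted by $e^{\pm4\sqrt{y/n}\,x}$. Hoeffding's lemma gives
$$Q^n\big(T_m\in B,\ \pm(\hat\mu-m)\ge\sqrt{y/n}\big)\le e^{-2y}\,\tilde Q^n(T_m\in B).$$
Since $d\tilde Q/dQ\ge e^{-4}$, the standard deviation $\tilde\tau$ of $T_m$ under $\tilde Q^n$ is at least $e^{-2}\tau$. The Berry–Esseen theorem for i.i.d. summands holds with constant $\frac12$ [13], and our summands lie in $[0,1]$. So
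$$\tilde Q^n(T_m\in B)\le\frac{1+(2\pi)^{-1/2}}{\tilde\tau}\le\frac{11}\tau .$$
As $\min(1,11/\tau)\le12/(1+\tau)$, this proves (10).

Suppose $T\le ns-7$ and $T_m\in(ns-3+i,\,ns-2+i]$ for an integer $i\ge0$. Then $Z\ge4+i$, and the density (7) is at most $e^{i-H}$. Therefore
$$\mathbb P(T\le ns-7,\ T_m>ns-3)\le\frac{24\,e^{-H-8}}{1+\tau}\sum_{i\ge0}e^{-i}<\frac{e^{-H}}{16(1+\tau)}.$$
Adding (9) gives $\mathbb P(T\le ns-7)\le\Psi(H)\le\Psi(J)$.

**Step 2. If $\theta>1/11$ and $2\theta s\le0.9$, then $\mathbb P(T\le ns-4)\le e^{13}\Psi(J)$.**

Put $t=s-1/n$. If $T\le ns-4$, then $T_m\le nt-2$ for some $m$ in the grid $[0,1]\cap n^{-1/2}\mathbb Z$. Discard grid points for which this has probability zero. For each remaining $m$, exponential tilting gives a law $Q_m$ with
$$\mathbb E_{Q_m}(X-m)^2=t,\qquad \mathrm{KL}(Q_m\|P)=I_m(t).$$

Take two such points with $|m-m'|\le1/(25\sqrt\theta)$. Write the means of their laws as $m+\xi$ and $m'+\xi'$, and let $\Delta$ be the difference of these means. The mixture $\bar Q=(Q_m+Q_{m'})/2$ has variance
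$$V=t-\tfrac12(\xi^2+\xi'^2)+\tfrac14\Delta^2.$$
Minkowski's inequality about the point $(m+m')/2$ gives $\sqrt V\le\sqrt t+|m-m'|/2$. Hence $2\theta V\le(\sqrt{0.9}+\sqrt2/50)^2\le24/25$.

Write $dQ_m/d\bar Q=1+f$, so that $dQ_{m'}/d\bar Q=1-f$. Cauchy–Schwarz gives $\Delta^2/4\le V\,\mathbb E_{\bar Q}f^2$. Since $(1+f)\log(1+f)+(1-f)\log(1-f)\ge f^2$,
$$\tfrac12\mathrm{KL}(Q_m\|\bar Q)+\tfrac12\mathrm{KL}(Q_{m'}\|\bar Q)\ge\tfrac12\mathbb E_{\bar Q}f^2\ge\frac{25}{24}\cdot\frac{\theta\Delta^2}4.$$
Adding $\mathrm{KL}(\bar Q\|P)$ to the left side gives $\frac12(I_m(t)+I_{m'}(t))$. By (5), and then Cauchy–Schwarz applied to $m-m'=\Delta-\xi+\xi'$,
$$\frac{I_m(t)+I_{m'}(t)}2\ge j(s)+\frac\theta n+\theta\Big(\frac{\Delta^2}{96}+\frac{\xi^2}2+\frac{\xi'^2}2\Big)\ge j(s)+\frac\theta n+\frac{\theta(m-m')^2}{100}.$$

Divide $[0,1]$ into $\lceil25\sqrt\theta\rceil$ equal intervals. In each, let $m'$ be a remaining grid point with the least $I_{m'}(t)$. The last expression is then a lower bound for $I_m(t)$ at every remaining point $m$ of that interval. By (6) and Lemma 1,
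$$\mathbb P(T\le ns-4)\le\Psi(J)\;e^{-\theta}\lceil25\sqrt\theta\rceil\sum_{i\in\mathbb Z}e^{-\theta i^2/100}\le26\cdot60\,\Psi(J)\le e^{13}\Psi(J).$$

**Step 3. If $2\theta s>0.9$, then $\mathbb P(T\le ns)\le e^{13}\Psi(J)$.**

From (4), the mean value theorem gives $2\theta s\le1-\varepsilon/b$, and the power series of $\operatorname{artanh}$ gives $2\theta s\le1-\frac23b^2$. Hence
$$\varepsilon<b/10,\qquad b^2<0.15,\qquad 1.8<\theta<2.36.$$

Put $U=2X-1$, and let bars denote sample averages. The event $T\le ns$ says that $\bar U^2+\overline{1-U^2}\ge b^2$. This implies $b|\bar U|+\overline{1-U^2}\ge b^2$. So for one of the two signs,
$$\sum_iY_i^\pm\ge\frac{nb^2}4,\qquad\text{where } Y^\pm=\frac{\pm bU+1-U^2}4.$$
Each $Y^\pm$ has range at most one.

Let $\gamma=\theta b/2=\operatorname{artanh}b-\operatorname{artanh}\varepsilon$. Our bounds give $e^\gamma(e^{\theta/2}-1)<4$. By convexity of the exponential,
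$$e^{2\theta Y^\pm}=e^{\pm\gamma U}e^{\theta(1-U^2)/2}\le\cosh\gamma\pm U\sinh\gamma+4(1-U^2).$$
Now $\mathbb E(1-U^2)=\varepsilon^2-(\mathbb EU)^2\le2\varepsilon(\varepsilon-|\mathbb EU|)$, and $8\varepsilon\le\gamma\le\sinh\gamma$. Therefore
$$\mathbb Ee^{2\theta Y^\pm}\le\cosh\gamma+\varepsilon\sinh\gamma.$$

Direct calculation gives $\gamma b-\log(\cosh\gamma+\varepsilon\sinh\gamma)=j(s)$. So each sum has
$$I(nb^2/4-2)\ge J-4\theta\ge J-10.$$
If $J>10$, this is positive, so $nb^2/4-2$ exceeds the mean of the sum. Theorem 4 and Lemma 1 then give
$$\mathbb P(T\le ns)\le2\Psi(J-10)\le\Psi(J)/\Psi(10).$$
The final bound is trivial if $J\le10$. Since $\Psi(10)>e^{-13}$, the claim follows.

**Step 4. Conclusion.**

If $\theta(s)\le1/11$, Step 1 applies. Otherwise put $s'=s-143/n$. We may assume $s'>0$, since the event in the theorem is otherwise empty. By convexity, $\theta(s')>1/11$ and $nj(s')\ge J+13$. Step 2 or Step 3 at $s'$, followed by Lemma 1, gives
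$$\mathbb P(T\le ns-147)\le e^{13}\Psi(J+13)\le\Psi(J).\qquad■$$

### A.4 Remaining Proofs

Let $\mathrm{po}(x,w)=x\log(x/w)-x+w$ be the Poisson divergence. Bennett's inequality states that $\mathbb P(\hat\mu-\mu\ge t)\le e^{-n\,\mathrm{po}(\sigma^2+t,\sigma^2)}$. For $t\ge0$ we have $\mathrm{po}(w+t,w)=\sup_\lambda\{\lambda t-w(e^\lambda-1-\lambda)\}$. Consequently
$$\mathrm{po}(w+t,w)\le\ell\quad\Longrightarrow\quad t\le\sqrt{2w\ell}+\ell/3\quad\text{and}\quad t\le\ell+(e-2)w. \tag{11}$$
The first conclusion is the usual Bernstein inversion [7, Chapter 2], and the second takes $\lambda=1$.

*Proof of Theorem 8.* We start with the lower bound. A radius of level $\delta$ has budgets $(\delta,\delta)$, so $\rho(0)\ge R_{\delta,\delta}(0)-1/n$. In (2), take $p=1-e^{-\ell_\delta}$ and $c=xp$, where $1<x<e$. This pair is feasible for large $n$, because
$$\mathrm{kl}(xp,p)/\ell_\delta\to x\log x-x+1<1.$$
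Thus $\liminf_n n\rho(0)\ge(e-1)z_\delta^2/2-1$. As $\delta\to0$, we have $z_\delta^2/2\sim\log(1/\delta)$, which forces $\kappa\ge e-1$.

For the construction, let $N=2\lfloor n/2\rfloor\ge n-1$. Following Hoeffding [11], write $N\hat\sigma^2$ as the average, over permutations of the sample, of $\sum_{i\le N/2}(X_{2i}-X_{2i-1})^2$. Each square lies in $[0,1]$ and has mean $2\sigma^2$. Convexity gives, for $\lambda\ge0$,
$$\mathbb Ee^{-\lambda N\hat\sigma^2}\le\exp\big(-N\sigma^2(1-e^{-\lambda})\big).$$
Hence $\mathbb P(\hat\sigma^2\le x)\le e^{-N\,\mathrm{po}(x,\sigma^2)}$ for $0\le x\le\sigma^2$.

Put $\ell=\log(2/\delta)/n$ and $\ell'=\log(2/\delta)/(n-1)$. Then (1) holds with budgets $(\delta/2,\delta/2)$ for the nondecreasing functions
$$u=\max\{w\ge\hat\sigma^2:\mathrm{po}(\hat\sigma^2,w)\le\ell'\},\qquad r(w)=\max\{t\ge0:\mathrm{po}(w+t,w)\le\ell\}.$$

To bound their composition, we show that for $0\le x\le w$ and $w>0$,
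$$\mathrm{po}(x,w)\le1,\quad\mathrm{po}(w+t,w)\le1\quad\Longrightarrow\quad t\le\sqrt{2x}+e-1. \tag{12}$$
Let $y=\sqrt{x/w}$. Since $2\log(1/y)\le1/y-y$,
$$1\ge\mathrm{po}(x,w)=w(1-y^2+2y^2\log y)\ge w(1-y)^2(1+y).$$

- If $y\ge1/20$, then $\sqrt w\le\sqrt x+1.05^{-1/2}$. The first part of (11) gives $t\le\sqrt{2x}+1.714$, which is enough.
- If $y<1/20$, then $\sqrt w\le1/(1-y)$ and $w\le1+wy(1+y)\le1+\frac{21}{19}\sqrt x$. The second part of (11) gives $t\le e-1+\sqrt x$.

This proves (12). Now let $t=r(u)$ and $t'=t\sqrt{\ell'/\ell}$. The ratio $\mathrm{po}(w+t,w)/t^2$ decreases in $t$, so $\mathrm{po}(u+t',u)\le\ell'$. By homogeneity, (12) gives $t'\le\sqrt{2\hat\sigma^2\ell'}+(e-1)\ell'$. Hence $t\le\sqrt{2\hat\sigma^2\ell}+(e-1)\ell'$, which is (3). ■

*Proof of Theorem 9.* Let $s'=s+O(1/n)$, let $0<z_\alpha\le\sqrt{\log n}$, and let $z_\beta>0$ be bounded. By Taylor expansion, the largest $p$ allowed in $R_{\alpha,\beta}(s')$ is
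$$\bar p=\pi(s)+z_\alpha\sqrt{s/n}+O(\log n/n).$$
At $\bar p$, the largest value of $c-p$ is $z_\beta\sqrt{\bar p(1-\bar p)/n}+O(1/n)$. No smaller $p$ does better by more than $O(1/n)$. This follows from (11) and the standard inequality $\mathrm{kl}(p+t,p)\ge\mathrm{po}(w+t,w)$, where $w=p(1-p)$. So, uniformly,
$$R_{\alpha,\beta}(s')=z_\beta\sqrt{\frac sn}+\frac{z_\alpha z_\beta\sqrt{1-4s}}{2n}+O(1/n). \tag{13}$$

For the upper bound, choose $z_\alpha=\sqrt{\log n}$ and $\beta=\delta-\alpha$. Then $\alpha\le n^{-1/2}$ and $z_\beta=z_\delta+O(n^{-1/2})$. Apply (13) and part 2 of Theorem 7.

For the lower bound, fix $0<\xi<1$ and let $\alpha_n=1-\Phi(\xi\sqrt{\log n})$. Consider any budgets with $\alpha+\beta\le\delta$.

- If $\alpha\le\alpha_n$, enlarge them to $(\alpha_n,\delta)$. Part 1 of Theorem 7 and (13) give the claimed expression with its second term multiplied by $\xi$.
- If $\alpha>\alpha_n$, enlarge them to $(\delta,\delta-\alpha_n)$. Since $z_{\delta-\alpha_n}\ge z_\delta+\alpha_n$, the radius exceeds $z_\delta\sqrt{s/n}$ by at least $\alpha_n\sqrt{s/n}-O(1/n)$. This has larger order than $\sqrt{\log n}/n$, because $\alpha_n=n^{-\xi^2/2+o(1)}$.

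Letting $\xi\to1$ gives the result. ■
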